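\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algB}{\mbox{\rm SpecWatch-II}}
\newcommand{\algC}{\mbox{\rm SpecWatch-III}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}

\begin{document}

\title{A Short Proof of the SpecWatch Regret Bound for Adversarial Spectrum Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectrum monitor with few radios must choose which channels to watch, and it pays for every change. Li, Yang, Lin, Li and Tang proved that their algorithm {\algC} has weak regret $O(T^{2/3})$ over $T$ timeslots with probability $1-\delta$. Like the standard analyses of Exp3.P and Exp3-IX, their proof expands a potential to second order and then has to control a random sum of squared estimates. We give a proof in which this sum never arises. The exploration already present in the algorithm bounds the growth of the potential directly by the collected reward and a constant bias, on every sample path. The proof is self-contained, leaves the algorithm unchanged, and gives smaller constants for a wider range of parameters. The same elementary tools yield the companion bound in expectation for {\algB}. Two examples show that our assumptions on the adversary cannot be dropped.
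\end{abstract}

\section{Introduction}

Cognitive radio networks let unlicensed users share licensed spectrum, so misuse has to be detected. A monitor with $l$ radios can watch only $l$ of the $K$ channels, and retuning is costly. Li et al.~\cite{li} treated this as an adversarial bandit problem with switching costs. Their main result~\cite[Theorem~2]{li} bounds the actual weak regret of {\algC} by $O(T^{2/3})$ at any confidence level. A companion result~\cite[Theorem~1]{li} concerns the expected regret of {\algB}.

The proof of the main result has a probabilistic part, which shows that reward estimates are rarely too small, and a longer deterministic part, which bounds the total weight of all strategies. Most of the second part is spent on a quadratic remainder. This remainder is avoidable. Because of exploration, the probability of watching a channel exceeds its share $(1-\gamma)u$ under the weights, and it \emph{still does so after that share is multiplied by the update factor $e^{z}$}. We can therefore use $1-e^{-z}\le z$, which has no remainder, in place of $e^z-1\le z+z^2$.

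This paper makes three contributions.
\begin{enumerate}
\item We prove the main theorem of~\cite{li}, and its explicit corollary, for the same algorithm with a smaller bound. The argument consists of two one-line inequalities, \eqref{eq:convex} and \eqref{eq:laplace}, and the short proofs in Section~\ref{sec:main}. The new step is Lemma~\ref{lem:growth}.
\item We derive the bound for {\algB} from the same two inequalities.
\item We make precise the phrase ``any type of adversaries'' in~\cite{li}. Both bounds fail if the adversary may react to a strategy during the batch in which it is used. Moreover, against adaptive adversaries the expectation bound for {\algB} holds for each fixed strategy, but fails for the best strategy in hindsight.
\end{enumerate}
Sections~\ref{sec:expected} and~\ref{sec:limits} are not needed for the main theorem.

\section{Related Work}

\subsection{Spectrum Monitoring Problem}

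Le et al.~\cite{le} studied channel monitoring with switching costs under stochastic rewards. Li et al.~\cite{li} considered adversarial rewards and limited the number of switches by the batching method of Arora et al.~\cite{arora}. The model and both algorithms below are those of~\cite{li}.

\subsection{Multi-armed Bandit Problem}

Auer et al.~\cite{auer} introduced Exp3.P, which combines exploration with optimistic reward estimates. Bubeck and Cesa-Bianchi~\cite{bubeck} gave a streamlined analysis. Gy\"orgy et al.~\cite{gyorgy} extended the algorithm to combinatorial actions by means of a covering set. {\algC} is a batched form of their algorithm, and the proof in~\cite{li} follows theirs. In~\cite{bubeck,gyorgy,li}, the quadratic remainder is bounded by a multiple of the largest estimated reward and then absorbed into the other side of the inequality. The multiple-play bound of Vural et al.~\cite{vural} carries a similar absorbed term.

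The simplest earlier high-probability analysis that we know is Neu's analysis of Exp3-IX~\cite{neu}. It concerns a different algorithm, which plays one arm, so it does not give the theorem of~\cite{li}. It also starts from a second-order bound, and it applies concentration a second time to control the remainder and the bias. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering
\caption{Proof Comparison}\label{tab}
\begin{tabular}{llll}
\toprule
 & \cite{bubeck,gyorgy,li} & \cite{neu} & This paper\\
\midrule
Quadratic remainder in the potential & yes & yes & no\\
Squares bounded by a sum of estimates & yes & yes & not needed\\
Control of that sum & absorption, with a sign check & concentration & not needed\\
Concentration steps & one & two & one\\
\bottomrule
\end{tabular}
\end{table}

We keep the usual potential and the usual optimism lemma~\cite{auer,gyorgy,bubeck}. Our Lemma~\ref{lem:optimism} only shortens the calculation for the latter, and Lemma~\ref{lem:loss} is the standard analysis of loss-based Exp3~\cite{bubeck}. We have not found Lemma~\ref{lem:growth} in earlier work. Its closest relative is the concentration lemma of~\cite{neu}, where an offset in a denominator also makes an exponential linear. Here the offset comes from ordinary exploration and acts on the potential.

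For lower bounds, Dekel et al.~\cite{dekel} showed that the exponent $2/3$ is optimal, and Dong and Tan~\cite{dong} treated multiple plays. Gan~\cite{gan} recently determined the single-play minimax rate against oblivious adversaries, which is $(T/\log T)^{2/3}$ for fixed $K$. None of the cited results is used in our proofs.

\section{System Model and Problem Statement}\label{sec:model}

There are $K$ channels and $l$ radios, with $1\le l<K$. A \emph{strategy} is a set of $l$ channels, so there are $S=\binom Kl$ strategies. In timeslot $t\le T$, channel $k$ offers a reward $f_{k,t}\in[0,1/l]$. The monitor selects a strategy $X_t$, and it observes and collects the rewards of the channels in $X_t$. It pays $c_0\in[0,1]$ in the first timeslot and a cost in $[0,1]$ for each later change of strategy. For an algorithm $\mathbb A$ with total cost $L_{\mathbb A}$, put
\[
G_s=\sum_{t=1}^T\sum_{k\in s}f_{k,t},\qquad
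G_{best}=\max_sG_s\le T,\qquad
G_{\mathbb A}=\sum_{t=1}^T\sum_{k\in X_t}f_{k,t}.
\]
The \emph{weak regret} is $R_{\mathbb A}=(G_{best}-c_0)-(G_{\mathbb A}-L_{\mathbb A})$.\footnote{Equations (1) and (2) of~\cite{li} record zero reward for whatever is not monitored. If $G_{best}$ were computed from those zeros, then $G_{best}\le G_{\mathbb A}$, and every bound would follow from \eqref{eq:switch} alone. We use the standard meaning, in which a fixed strategy is credited with the rewards offered on its channels.}

\noindent\textbf{Threat Model:} The monitor works in batches and draws the strategy $Z_j$ of batch $j$ from a distribution $p_{\cdot,j}$. Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_{j-1}$ and all rewards in batches $1,\dots,j$. We assume that
\begin{equation}\label{eq:A}
\Pr[Z_j=s\mid\mathcal F_j]=p_{s,j},\tag{A}
\end{equation}
and write $\E_j=\E[\,\cdot\mid\mathcal F_j]$. Thus the rewards may be random and may depend arbitrarily on earlier batches, but not on the current draw. The proofs in~\cite{li} use this assumption when they treat importance-weighted rewards as unbiased, and Proposition~\ref{prop:inside} shows that it cannot be dropped. An adversary is \emph{oblivious} if its whole reward table is independent of the monitor's randomization.

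\noindent\textbf{Problem Statement:} We want to bound the weak regret of the algorithms of~\cite{li} under \eqref{eq:A}, with no loss in the constants or in the range of parameters.

\section{Spectrum Monitoring Framework}

Fix an integer batch size $\tau\in[1,T]$. There are $J=\lceil T/\tau\rceil$ batches and at most $J-1$ changes of strategy, so
\begin{equation}\label{eq:switch}
R_{\mathbb A}\le G_{best}-G_{\mathbb A}+T/\tau .
\end{equation}
As in the calculations of~\cite{li}, we first take $T=J\tau$. An incomplete last batch is handled at the end of each analysis.

Let $\bar f_{k,j}\in[0,1/l]$ be the average reward of channel $k$ in batch $j$. Let $I_{k,j}$ be the indicator of $k\in Z_j$. Both algorithms keep weights of the form
\[
w_{s,1}=1,\qquad
w_{s,j+1}=w_{s,j}\exp\Big(\frac1l\sum_{k\in s}z_{k,j}\Big),\qquad
W_j=\sum_sw_{s,j},
\]
and differ only in $p_{s,j}$ and $z_{k,j}$. The \emph{weight share} and the \emph{probability} of channel $k$ are
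\[
u_{k,j}=\sum_{s\ni k}\frac{w_{s,j}}{W_j},\qquad
q_{k,j}=\sum_{s\ni k}p_{s,j}=\E_jI_{k,j}.
\]

We use two standard inequalities. By $\ln x\le x-1$ and convexity of the exponential,
\begin{equation}\label{eq:convex}
\ln\frac{W_{j+1}}{W_j}
\le\sum_s\frac{w_{s,j}}{W_j}\cdot\frac1l\sum_{k\in s}(e^{z_{k,j}}-1)
=\frac1l\sum_ku_{k,j}(e^{z_{k,j}}-1).
\end{equation}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $\mathcal F_j$-measurable $a\ge0$ satisfies
\begin{equation}\label{eq:laplace}
\E_j\exp\Big(-\frac{aI_{k,j}}{q_{k,j}}\Big)\le1-a+\frac{a^2}{2q_{k,j}}.
\end{equation}

\section{Algorithm with Bounded Expected Weak Regret}\label{sec:expected}

\subsection{Algorithm Design}

{\algB} has a parameter $\eta>0$ and works with the losses $d_{k,j}=1/l-\bar f_{k,j}$. It sets
\[
p_{s,j}=\frac{w_{s,j}}{W_j},\qquad z_{k,j}=-\eta l\,\frac{d_{k,j}I_{k,j}}{q_{k,j}}.
\]

\subsection{Performance Analysis}

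\begin{lemma}\label{lem:loss}
Under \eqref{eq:A}, every fixed strategy $s$ satisfies
\[
\E[G_s-G_{\II}]\le\frac{\eta KT}{2l}+\frac{\tau\ln S}{\eta}.
\]
\end{lemma}

\begin{proof}
Here $u_{k,j}=q_{k,j}$, so \eqref{eq:convex} and \eqref{eq:laplace} give
\[
\E_j\ln\frac{W_{j+1}}{W_j}\le-\eta\,\E_j\sum_{k\in Z_j}d_{k,j}+\frac{\eta^2l}{2}\sum_kd_{k,j}^2 .
\]
Take expectations and sum over $j$. We have $W_1=S$, $\sum_jd_{k,j}^2\le T/(l^2\tau)$, and
\[
\E\ln W_{J+1}\ge\E\ln w_{s,J+1}=-\eta\,\E\sum_j\sum_{k\in s}d_{k,j}.
\]
Hence $(\eta/\tau)\E[G_s-G_{\II}]\le\ln S+\eta^2KT/(2l\tau)$. If the last batch is incomplete, fill it with timeslots in which every channel offers $1/l$. This affects neither $G_s-G_{\II}$ nor the bound on $\sum_jd_{k,j}^2$.
\end{proof}

\begin{theorem}\label{thm:expected}
Let $\eta=A_\eta T^{-1/3}$ and $\tau=A_\tau T^{1/3}$. Against every oblivious adversary,
\[
\E[R_{\II}]\le\Big(\frac{A_\eta K}{2l}+\frac{A_\tau\ln S}{A_\eta}+\frac1{A_\tau}\Big)T^{2/3}.
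\]
Against every adversary satisfying \eqref{eq:A}, the same bound holds with $G_{best}$ replaced by $G_s$ for any fixed $s$.
\end{theorem}

\begin{proof}
Add the switching term $T/\tau$ to Lemma~\ref{lem:loss}. For an oblivious adversary, first condition on the reward table, which fixes the best strategy.
\end{proof}

\noindent\textit{Remark.} Since $K/l\le S$, this bound is at most that of~\cite[Theorem~1]{li}. Proposition~\ref{prop:adaptive} explains why the two kinds of adversary must be distinguished.

\section{Algorithm with Bounded Weak Regret}\label{sec:main}

\subsection{Algorithm Design}

{\algC} has parameters $\gamma\in(0,1)$ and $\beta,\eta>0$. It uses a set $\mathcal C$ of $C$ strategies that together contain every channel. If $\mathcal C$ is drawn at random in advance, we condition on it. The algorithm sets
\[
p_{s,j}=(1-\gamma)\frac{w_{s,j}}{W_j}+\frac\gamma C\mathbf 1_{s\in\mathcal C},\qquad
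\bar f'_{k,j}=\frac{\bar f_{k,j}I_{k,j}+\beta}{q_{k,j}},\qquad
z_{k,j}=\eta l\bar f'_{k,j}.
\]
Because $\mathcal C$ covers every channel,
\begin{equation}\label{eq:cover}
q_{k,j}\ge(1-\gamma)u_{k,j}+\gamma/C .
\end{equation}

\subsection{Performance Analysis}

We first bound the total weight by the collected reward (Lemma~\ref{lem:growth}). We then show that the scores $\bar f'_{k,j}$ are optimistic (Lemma~\ref{lem:optimism}). Theorem~\ref{thm:main} follows because no strategy weighs more than the total.

\begin{lemma}\label{lem:growth}
If $\eta(1+l\beta)C\le\gamma$, then in every batch and on every sample path,
\[
(1-\gamma)\ln\frac{W_{j+1}}{W_j}\le\eta\Big(\sum_{k\in Z_j}\bar f_{k,j}+\beta K\Big).
\]
\end{lemma}

\begin{proof}
Fix $k$ and $j$ and drop the indices. We have $qz=\eta l(\bar fI+\beta)\le\eta(1+l\beta)\le\gamma/C$. So \eqref{eq:cover} gives
\[
(1-\gamma)u\le q(1-z)\le qe^{-z}.
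\]
Multiplying by $e^z-1\ge0$, we get
\[
(1-\gamma)u(e^z-1)\le q(1-e^{-z})\le qz=\eta l(\bar fI+\beta).
\]
Sum over $k$ and apply \eqref{eq:convex}.
\end{proof}

\begin{lemma}\label{lem:optimism}
Let $\lambda=2l^2\beta$ and $\delta\in(0,1)$. Under \eqref{eq:A}, with probability at least $1-\delta$,
\[
\sum_{j=1}^J(\bar f_{k,j}-\bar f'_{k,j})\le\frac1\lambda\ln\frac K\delta\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Drop the indices again. Since $\lambda\bar f^2/2\le\beta$, inequality \eqref{eq:laplace} gives
\[
\E_je^{-\lambda\bar fI/q}\le1-\lambda\bar f+\lambda\beta/q\le e^{-\lambda\bar f+\lambda\beta/q},
\]
that is, $\E_je^{\lambda(\bar f-\bar f')}\le1$. By successive conditioning, $\E\exp\big(\lambda\sum_j(\bar f_{k,j}-\bar f'_{k,j})\big)\le1$. By Markov's inequality, each of the $K$ channels violates the claim with probability at most $\delta/K$.
\end{proof}

\begin{theorem}\label{thm:main}
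Suppose that $\eta(1+l\beta)C\le\gamma$. For every adversary satisfying \eqref{eq:A} and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_{\III}\le\gamma T+\beta KT+\tau\Big(\frac{\ln(K/\delta)}{2l\beta}+\frac{\ln S}{\eta}\Big)+\frac T\tau .
\end{equation}
\end{theorem}

\begin{proof}
Let $s$ be a best strategy. We have $\eta\sum_j\sum_{k\in s}\bar f'_{k,j}=\ln w_{s,J+1}\le\ln W_{J+1}$. On the event of Lemma~\ref{lem:optimism}, summing over $k\in s$ and then summing Lemma~\ref{lem:growth} over $j$ gives
\[
\frac{G_{best}}\tau-\frac{\ln(K/\delta)}{2l\beta}
\le\frac{\ln W_{J+1}}\eta
\le\frac{\ln S}\eta+\frac{G_{\III}+\beta KT}{(1-\gamma)\tau}.
\]
Multiply by $(1-\gamma)\tau$ and use $G_{best}\le T$:
\begin{equation}\label{eq:reward}
G_{best}-G_{\III}\le\gamma T+\beta KT+(1-\gamma)\tau\Big(\frac{\ln(K/\delta)}{2l\beta}+\frac{\ln S}\eta\Big).
\end{equation}
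Together with \eqref{eq:switch}, this proves \eqref{eq:main}.

If the last batch is incomplete, apply \eqref{eq:reward} to the complete batches. The remaining timeslots add at most $\tau$ to its left side. Dropping the factor $1-\gamma$ pays for this, because $C,S\ge2$ and so $\gamma\tau\ln S/\eta\ge\tau C\ln S\ge\tau$.
\end{proof}

\noindent\textit{Remark.} Theorem~2 of~\cite{li} takes $\tau=B_\tau T^{1/3}$, $\gamma=B_\gamma T^{-1/3}<1/2$, $\beta=B_\beta T^{-1/3}<1$ and $\eta=\gamma/(2lC)=B_\eta T^{-1/3}$. Our hypothesis holds because $1+l\beta\le2l$, and \eqref{eq:main} becomes
\[
R_{\III}\le\Big(B_\gamma+B_\beta K+B_\tau\Big(\frac{\ln(K/\delta)}{2lB_\beta}+\frac{\ln S}{B_\eta}\Big)+\frac1{B_\tau}\Big)T^{2/3}.
\]
This is the bound of~\cite{li} with its first term halved and its confidence term divided by $2l^2$. The explicit bound of~\cite[Corollary~2]{li} also follows, even after its batch size is rounded up to an integer.

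\begin{corollary}
Put $a=\sqrt{lC\ln S}$, $b=\sqrt{lK\ln(K/\delta)}$, $B=4a+2b$ and $\epsilon=(BT)^{-1/3}$. Suppose that $T\ge\max\{B^2,\,8a^3/B,\,(b/K)^3/B\}$, and choose
\[
\tau=\lceil B^{-2/3}T^{1/3}\rceil,\qquad\gamma=a\epsilon,\qquad\beta=b\epsilon/K,\qquad\eta=\gamma/(2lC).
\]
Under \eqref{eq:A}, $R_{\III}\le2B^{2/3}T^{2/3}$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The condition on $T$ gives $\gamma\le1/2$, $\beta\le1$ and $\tau=\rho B^{-2/3}T^{1/3}$ with $\rho\in[1,2]$. So Theorem~\ref{thm:main} applies, and its bound equals
\[
\Big(a+b+\rho\Big(\frac b{2l^2}+2a\Big)+\frac B\rho\Big)\epsilon T
\le\Big(\frac12+\frac\rho2+\frac1\rho\Big)B\epsilon T\le2B\epsilon T.\qedhere
\]
\end{proof}

\section{Performance under Stronger Adversaries}\label{sec:limits}

This section shows that the stronger readings of ``any type of adversaries'' are false. Both examples have $K=2$, $l=1$ and $T=J\tau$. In each timeslot, one malicious user attacks one channel. That channel offers reward $1$ and the other offers $0$. Note that $R_{\mathbb A}\ge G_{best}-G_{\mathbb A}$.

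The first example is an instance of a known obstacle to learning with few switches; see, e.g.,~\cite{altschuler}.

\begin{proposition}\label{prop:inside}
An adversary that sees $Z_j$ after the first timeslot of batch $j$ can force $R_{\mathbb A}\ge T/2-T/\tau$ for both algorithms.
\end{proposition}

\begin{proof}
Let it attack the unmonitored channel for the rest of each batch. Then $G_{\mathbb A}\le T/\tau$, whereas $G_1+G_2=T$.
\end{proof}

The second example uses the threshold adversary of Dani and Hayes~\cite{dani}, and their observation that it makes the sequence of probabilities deterministic apart from repetitions. It is also close to the high-variance example for Exp3 in~\cite[Chapter~11]{lattimore}.

\begin{proposition}\label{prop:adaptive}
Let $\eta=\Theta(T^{-1/3})$ and $\tau=\Theta(T^{1/3})$. There is an adversary satisfying \eqref{eq:A} for which $\E[R_{\II}]=\Omega(T)$.
\end{proposition}

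\begin{proof}
Put $D_j=\ln(w_{1,j}/w_{2,j})$ and $\theta=\ln(J-1)$. Call batch $j$ \emph{high} if $D_j\ge\theta$, that is, if $p_{2,j}\le1/J$, and \emph{low} otherwise. The adversary attacks channel $2$ throughout high batches and channel $1$ throughout low batches. The monitor gains on strategy $1$ only by choosing channel $2$ in a high batch, so $\E[G_1-G_{\II}]\ge-\tau$. If $H$ is the number of high batches, then $G_2-G_1=\tau(2H-J)$. Therefore
\begin{equation}\label{eq:lower}
\E[R_{\II}]\ge\tau\,\E\max\{2H-J,0\}-\tau .
\end{equation}

The value of $D$ changes only when the monitor misses the attack. In a low batch this has probability $p_{2,j}>1/J$, and $D$ rises by $\eta/p_{2,j}=\eta(1+e^D)$. In a high batch a miss lowers $D$ by $\eta/p_{1,j}\in[\eta,\eta']$, where $\eta'=\eta J/(J-1)$. Continue the process beyond batch $J$ by the same rules. The successive values of $D$ are deterministic, and the times spent at them are independent geometric variables.

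These values climb from $0$ until they reach or pass $\theta$, and then descend to some $D^*\in[\theta-\eta',\theta)$. The next step is a rise of at least $\eta(J-1)e^{-\eta'}$. Each later fall is at most $\eta'$, so the next $J-o(J)$ batches are all high. Hence
\[
J-H\le N_0+N_1+N_2+o(J),
\]
where $N_2$ is the time spent at $D^*$, $N_1$ is the time spent at the last low value of the initial climb, and $N_0$ is the time spent at its earlier values.

The mean time at a low value is the following rise divided by $\eta$. Thus $\E N_0\le\theta/\eta=o(J)$, and $N_0\le J/9$ with probability $1-o(1)$. The variables $N_1$ and $N_2$ are independent and have success probabilities above $1/J$. So both are at most $J/9$ with probability at least $(1-e^{-1/9})^2-o(1)$. Consequently $2H-J\ge J/3-o(J)$ with probability bounded away from zero, and \eqref{eq:lower} gives the claim.
\end{proof}

\noindent\textit{Remark.} {\algC} does not have this weakness. For fixed parameters, Theorem~\ref{thm:main} holds for every $\delta$. Integrating the tail bounds $\E[R_{\III}]$ by the right side of \eqref{eq:main} with $1+\ln K$ in place of $\ln(K/\delta)$. Its expected weak regret is therefore $O(T^{2/3})$ against every adversary satisfying \eqref{eq:A}.

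\section{Conclusion}

We proved the high-probability regret bound for {\algC} by comparing the probability of each channel with its weight share multiplied by the update factor. This comparison removes the quadratic remainder from the potential, along with the steps that earlier proofs need to control it. The resulting bound is smaller than that of~\cite{li} and holds for more parameters. For $l=\tau=1$ and $C=K$, inequality \eqref{eq:reward} is a high-probability bound for Exp3.P, so the simplification applies to that algorithm as well.

\end{document}
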